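# From White to Red: Optimality of Pink Noise for Exploration in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents in continuous control usually explore by adding Gaussian noise to their actions. Experiments single out pink noise, whose power at frequency $k$ is proportional to $1/k$, as the best default, but this finding has lacked a theorem. We prove one for nonlinear control-affine environments with saturating actuators and $H$ decisions per episode. For noise with a regular low-pass spectrum $S$, the logarithm of the worst-case number of episodes needed to find a sparse reward of margin $\varepsilon$ is $\Theta(1/S(1/\varepsilon))$. Relative to the best noise tuned to $\varepsilon$, pink noise loses a factor $\Theta(\log H)$ in this quantity. Every other color $\beta\in[0,2]$ loses $\Theta(H^{|\beta-1|})$ at some margin, and every Ornstein–Uhlenbeck noise loses $\Omega(\sqrt H)$. No Gaussian noise of unit power, stationary or not, improves on $\log H$, and any that attains it has pink eigenvalues on almost all octaves. At intermediate margins, pink noise is also within a constant factor of an oracle that selects the best color for each typical task. We illustrate the results on a driven oscillator.

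## 1 Introduction

A reinforcement learning (RL) agent cannot learn from a reward that it has never received. In continuous control, the standard way to find the first reward is to perturb the actions of the current policy with Gaussian noise. Lillicrap et al. (2016) used Ornstein–Uhlenbeck (OU) noise, and later algorithms used white noise (Fujimoto et al., 2018; Haarnoja et al., 2018). Eberhard et al. (2023) compared these with colored noise, whose power at frequency $k$ is proportional to $k^{-\beta}$. Across their benchmarks, pink noise ($\beta=1$) outperformed white and OU noise. It also performed on par with an oracle that picks the best color for each environment.

Bayesian nonparametrics faces a similar choice of Gaussian process. There, a prior is good if it assigns enough probability to a neighborhood of every plausible function, and this probability is governed by the eigenvalues of the prior (van der Vaart & van Zanten, 2008; Castillo, 2008). Action noise can likewise be viewed as a prior over behaviors.

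The theory of action noise is much less developed. Colored noise continues to be studied experimentally (Hollenstein et al., 2024; López & Cruz, 2026), but to our knowledge no result shows that $\beta=1$ is better than the other colors. Estimates for priors do not apply directly, because the noise passes through a saturating actuator, a nonlinear system and a feedback policy before it reaches the reward. Saturation moves power between frequencies, so even the spectrum of the executed actions differs from that of the noise.

We handle these effects by working with the running integral of the action. In a control-affine system, two trajectories are close exactly when their integrated actions are close. To follow a trajectory to accuracy $\varepsilon$, it is therefore enough to push the actuator in the correct direction on each of about $1/\varepsilon$ time blocks. We compute the probability that the noise supplies such pushes, and show that no substantially more likely way of succeeding exists.

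The result is a formula for the cost of exploration: it is the reciprocal of the noise spectrum at frequency $1/\varepsilon$. A noise that does not know $\varepsilon$ must divide its power among about $\log H$ octaves. The best division is the equal one, which is pink noise.

## 2 Colored Noise

An episode consists of $H$ ticks. A *noise* is a random sequence $\xi=(\xi_0,\dots,\xi_{H-1})$ in $\mathbb R^{d_a}$. We identify sequences with step functions on $[0,1]$ and use the norm $\|x\|^2=H^{-1}\sum_j|x_j|^2$. A noise has *unit power* if $\mathbb E\|\xi\|^2\le d_a$. Every Gaussian noise can be written as

$$
\xi=\mu+\sum_k\sqrt{\lambda_k}\,Z_k e_k,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0, \tag{1}
$$

with orthonormal $e_k$ and independent standard normal $Z_k$. We call the $\lambda_k$ its eigenvalues.

**Definition 2.1.** Let $\mathcal K=\{k\in\mathbb Z:-H/2<k\le H/2\}$. A *spectrum* is a positive function $S$ on $\{0,\dots,\lfloor H/2\rfloor\}$ with $\sum_{k\in\mathcal K}S(|k|)=1$. The noise with spectrum $S$ has $d_a$ independent centered Gaussian coordinates, each with covariance

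$$
\sum_{k\in\mathcal K}S(|k|)\cos\big(2\pi k(i-j)/H\big)
$$

between ticks $i$ and $j$. The spectrum is *regular* if $S(k)$ is nonincreasing and $(1+k)^4S(k)$ is nondecreasing.

This noise has unit power. Its eigenvalues are the numbers $S(|k|)$, $k\in\mathcal K$, each repeated $d_a$ times. For real $\omega\ge0$ we write $S(\omega)=S(\min\{\lfloor\omega\rfloor,\lfloor H/2\rfloor\})$. A regular spectrum satisfies

$$
S(\omega)\le(2A)^4S(A\omega)\quad(A\ge1),\qquad\qquad \omega\le 2/S(\omega)\quad(\omega\le H). \tag{2}
$$

The second bound follows from $(1+k)S(k)\le1$.

Noise of *color* $\beta\in[0,2]$ has the regular spectrum

$$
S_\beta(k)=\frac{\max(1,k)^{-\beta}}{N_\beta},\qquad N_\beta=\sum_{k\in\mathcal K}\max(1,|k|)^{-\beta}.
$$

It is white for $\beta=0$, pink for $\beta=1$ and red for $\beta=2$. OU noise with parameter $\rho\in[0,1)$ has independent centered Gaussian coordinates with covariance $\rho^{|i-j|}$.

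## 3 Continuous-Time Control with Action Noise

The state $s_t\in\mathbb R^{d_s}$ starts at a fixed point and evolves by

$$
\dot s_t=g(s_t)+h(s_t)\,a(t),\qquad t\in[0,1],\quad a(t)\in[-1,1]^{d_a}.
$$

We write $s^a$ for the trajectory under the control $a$. We assume that $g$ and $h$ are bounded by $L$ and are $L$-Lipschitz, in the Euclidean and operator norms. We also assume that no actuator is redundant: $|h(s)v|\ge|v|/L$ for all $s$ and $v$. The system may be underactuated.

On the tick $[j/H,(j+1)/H)$ the agent applies the action

$$
a_j=\varphi\big(\pi_j(s_{j/H})+\sigma\xi_j\big). \tag{3}
$$

Each policy map $\pi_j$ is bounded by $L$ and is $L$-Lipschitz, and $\sigma>0$ is a fixed noise scale. The function $\varphi:\mathbb R\to[-1,1]$ acts coordinatewise. It is nondecreasing and 1-Lipschitz, with limits $\pm1$ at $\pm\infty$. Clipping and $\tanh$ are the usual choices.

Throughout, $c$ and $C$ denote positive constants that depend only on $L,d_a,\sigma$ and $\varphi$, and $\asymp$ denotes equality up to such constants. They do not depend on $H$, $d_s$, the task or the noise. We take $H$ larger than such a constant.

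For two controls, define

$$
\Delta(a,u)=\sup_{t\le1}\Big|\int_0^t(a-u)\Big|.
$$

**Lemma 3.1.** *There is a constant $C_1\ge1$ such that all measurable controls $a,u$ with values in $[-1,1]^{d_a}$ satisfy*

$$
C_1^{-1}\Delta(a,u)\le\sup_{t\le1}|s^a_t-s^u_t|\le C_1\Delta(a,u).
$$

The proof is a standard integration by parts, given in Appendix B.

## 4 Sparse Rewards and the Cost of Exploration

**Definition 4.1.** A *task* is a Borel set $\mathcal G$ of trajectories, namely those that are rewarded. It has *margin* $\varepsilon$ if, for some measurable control $u$ with values in $[-\frac12,\frac12]^{d_a}$, it contains the tube

$$
\mathcal T(u,\varepsilon)=\{s:\ \sup_t|s_t-s^u_t|\le\varepsilon\}.
$$

Examples include reaching a ball of radius $\varepsilon$ and passing obstacles with clearance $\varepsilon$. The bound $\frac12$ leaves the actuators some room to correct errors.

Let $p_\xi(\mathcal G)$ be the probability that an episode of (3) is rewarded. The expected number of independent episodes until the first reward is $1/p_\xi(\mathcal G)$. We define the *exploration cost* of $\xi$ and the best possible cost by

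$$
\mathcal E_\xi(\varepsilon)=\sup_{\mathcal G\text{ of margin }\varepsilon}\log\frac1{p_\xi(\mathcal G)},\qquad\qquad \mathcal E^*(\varepsilon)=\inf_\xi\mathcal E_\xi(\varepsilon).
$$

The infimum is over all noises. They may be non-Gaussian, have any power, and be tuned to the environment and to $\varepsilon$.

We call $\varepsilon$ *admissible* if $C_0/H\le\varepsilon\le c_0$, where $C_0=6\sqrt{d_a}\,C_1$ and $c_0=1/(32C_1)$. This range runs from the resolution of one tick to a constant. A default noise must be chosen without knowing $\varepsilon$, so we measure it by its *competitive ratio*

$$
R(\xi)=\sup_{\varepsilon\text{ admissible}}\frac{\mathcal E_\xi(\varepsilon)}{\mathcal E^*(\varepsilon)}.
$$

If tuned noise needs $N$ episodes in the worst case, then $\xi$ needs at most $N^{R(\xi)}$. For the noise with spectrum $S$ we write $p_S$, $\mathcal E_S$ and $R(S)$.

Our lower bounds use the following family, which exists in every environment. Let $n=\lfloor c_0/\varepsilon\rfloor$. For $y\in\{\pm1\}^n$, let $u^y$ be the control whose first coordinate equals $y_i/2$ on $[(i-1)/n,i/n)$ and whose other coordinates vanish. We call the $2^n$ tubes $\mathcal G_y=\mathcal T(u^y,\varepsilon)$ the *tracking tasks* of margin $\varepsilon$.

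## 5 Main Result: Exploration Cost from the Spectrum

*How long does a given noise take to find a reward?* The first theorem answers this for every environment and policy of Section 3.

**Theorem 5.1.** *For every admissible $\varepsilon$ and every regular spectrum $S$,*

$$
\mathcal E_S(\varepsilon)\asymp\frac1{S(1/\varepsilon)},\qquad\qquad\mathcal E^*(\varepsilon)\asymp\frac1\varepsilon .
$$

*Moreover, $\log(1/p_S(\mathcal G_y))\asymp1/S(1/\varepsilon)$ for all but a fraction $e^{-n/16}$ of the tracking tasks.*

The second theorem identifies the best default. Define the *pink fraction* of a spectrum as $\alpha(S)=\min_kS(k)/S_1(k)$. It is the largest $\alpha$ for which the noise is distributed as $\sqrt\alpha$ times pink noise plus an independent Gaussian noise.

**Theorem 5.2.**

1. **Optimality.** *Pink noise has $R(S_1)\asymp\log H$. Every Gaussian noise of unit power, stationary or not, has $R(\xi)\ge c\log H$.*

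2. **Other defaults.** *For each $\beta\in[0,2]\setminus\{1\}$, $R(S_\beta)\asymp H^{|\beta-1|}$, with constants that also depend on $\beta$. Every OU noise has $R(\xi)\ge c\sqrt H$, however $\rho$ is chosen.*

3. **Uniqueness.** *Every regular spectrum has $R(S)\asymp(\log H)/\alpha(S)$. Further, for all $A,\eta>0$ there is $B$ such that the following holds for large $H$. If a Gaussian noise of unit power has $R(\xi)\le A\log H$, then*
$$
\frac1{B\,k\log H}\le\lambda_k\le\frac{B}{k\log H}
$$
*for all but $\eta\log H$ of the powers of two $k\le H$.*

4. **The color oracle.** *Fix $\gamma\in(0,\frac12)$, let $H$ be large, and let $H^{\gamma-1}\le\varepsilon\le H^{-\gamma}$. For all but a fraction $(2H+1)e^{-n/16}=o(1)$ of the tracking tasks,*
$$
\log\frac1{p_{S_1}(\mathcal G_y)}\le\frac C\gamma\,\inf_{\beta\in[0,2]}\log\frac1{p_{S_\beta}(\mathcal G_y)}.
$$

### 5.1 Proof Sketch and Interpretation

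The proofs are assembled in Appendix F, with the following dependencies.

$$
\boxed{\begin{array}{c}\text{Lemmas 3.1, B.1}\\ \text{dynamics}\end{array}}
\ \longrightarrow\
\boxed{\begin{array}{c}\text{Lemma C.1: steering}\\ \text{Lemma D.1: counting}\end{array}}
\ \longrightarrow\
\boxed{\text{Theorems 5.1, 5.2}}
$$

For the upper bound, we split the episode into about $1/\varepsilon$ blocks and add a positive or negative bump to the noise on each. We choose each sign to oppose the current tracking error. The signs depend on the noise, but there are only $2^{O(1/\varepsilon)}$ sign patterns, so one fixed pattern works often enough. A Gaussian change of measure then removes the bumps at a price of $\exp(C/S(1/\varepsilon))$.

For the lower bound, we split the eigenvalues at a threshold $\tau$. Given the components above $\tau$, the block averages of the action concentrate with failure probability $e^{-c/\tau}$, even after saturation and feedback. When few eigenvalues exceed $\tau$, their components reach only a small fraction of the $2^n$ tracking tasks. Every other task requires a large deviation.

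For colored noise, Theorem 5.1 reads as follows, with constants depending on $\beta$.

| Noise | Exploration cost |
|---|---|
| Best noise tuned to $\varepsilon$ | $\varepsilon^{-1}$ |
| Whiter than pink, $\beta<1$ | $H^{1-\beta}\varepsilon^{-\beta}$ |
| Pink | $\varepsilon^{-1}\log H$ |
| Redder than pink, $\beta>1$ | $\varepsilon^{-\beta}$ |

Whiter noise spends most of its power in the top octaves, where the dynamics average it away. Redder noise spends most of its power in the bottom octaves and rarely makes fine corrections. Each beats pink noise by a factor $\log H$ at one end of the range of margins, and loses a power of $H$ at every margin $H^{-\gamma}$ with $0<\gamma<1$.

The upper bound uses only that the policy is bounded, so it holds when the policy changes between episodes. Any learner with policies bounded by $L$ that adds fresh pink noise in each episode therefore finds the reward within $H^{C/\varepsilon}$ episodes in expectation. The lower bounds concern a fixed policy, which models the period before any reward has been seen.

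## 6 Validation on a Driven Oscillator

Tracking tasks encode $n$ arbitrary bits, so one may ask whether the same law holds for a simple physical task. Eberhard et al. (2023) used a harmonic oscillator to study colored noise numerically. We analyze the task of swinging one up.

Let $d_a=1$ and $\pi=0$. Let the state $z_t\in\mathbb C$ solve $\dot z=2\pi i\omega z+a$ with $z_0=0$, where $\omega$ is an integer. The episode is rewarded if $|z_1|\ge1/8$.

**Proposition 6.1.** *For every regular spectrum and $1\le\omega\le H/400$, the probability $p$ of a reward satisfies*

$$
e^{-C/S(\omega)}\le p\le4e^{-c/S(\omega)}.
$$

The proof is in Appendix E. For $\omega=\lfloor\sqrt H\rfloor$, both white and red noise need $e^{\Theta(H)}$ episodes, whereas pink noise needs $e^{\Theta(\sqrt H\log H)}$.

## 7 Related Work

The closest work is that of Eberhard et al. (2023), who identified pink noise as a default and supported it with experiments. Colored noise is also used in sampling-based planning (Pinneri et al., 2020) and with a scheduled color (López & Cruz, 2026). Tallec et al. (2019) and Korenkevych et al. (2019) observed that independent noise stops exploring as the tick shrinks, and Dabney et al. (2021) proposed repeating random actions for heavy-tailed durations. Guarantees for undirected exploration, such as those of Liu & Brunskill (2018) and Dann et al. (2022), concern random actions drawn independently at each step. They do not compare spectra.

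Several of our ideas have antecedents outside RL. The principle that a Gaussian prior should match the regularity of its target is due to van der Vaart & van Zanten (2008), with lower bounds by Castillo (2008). Kuelbs & Li (1993) related Gaussian probabilities to the metric entropy of ellipsoids. In linear system identification, Rojas et al. (2007) found band-limited $1/f$ inputs to be robust to an unknown time constant. These results concern linear images of a signal. Our rule for choosing signs is first-order sigma-delta modulation (Daubechies & DeVore, 2003).

## 8 Discussion

We determined, up to constants in the exponent, how long regular Gaussian action noise takes to find a sparse reward. Pink noise is the minimax choice among all Gaussian noises of unit power, and it is essentially the only one.

Both qualifiers matter. Multiplying the noise by $A\ge1$ weakens our lower bounds by a factor $A^2$, so they concern a fixed noise scale. The factor $\log H$ is also the price of being Gaussian: in Appendix F we show that a mixture that draws one time scale per episode has unit power and a constant competitive ratio. This is a prediction that experiments could test.

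Our analysis covers deterministic dynamics and ends at the first reward. It does not model the effect of correlated noise on later policy updates, which may be why Hollenstein et al. (2024) prefer $\beta=0.5$ for an on-policy method.

## A Background on Gaussian Measures

We use three facts, all in finite dimension.

**Concentration and Poincaré inequalities** (Boucheron et al., 2013, Theorems 5.6 and 3.20). If $Z$ is a standard Gaussian vector and $\Psi$ is real-valued and $\ell$-Lipschitz, then for $r\ge0$,

$$
\mathbb P\big(\Psi(Z)\ge\mathbb E\Psi(Z)+r\big)\le e^{-r^2/(2\ell^2)},\qquad \operatorname{Var}\Psi(Z)\le\mathbb E|\nabla\Psi(Z)|^2 .
$$

**Correlation inequality** (Royen, 2014). A centered Gaussian measure satisfies $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ for all closed symmetric convex sets $A,B$.

**Change of mean.** Let $\xi$ have spectrum $S$. For a deterministic sequence $f$, put

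$$
\hat f(k)=\frac1H\sum_jf_je^{-2\pi ijk/H},\qquad \|f\|_S^2=\sum_{k\in\mathcal K}\frac{|\hat f(k)|^2}{S(|k|)}.
$$

The density of the law of $\xi+f$ with respect to that of $\xi$ has second moment $\exp(\|f\|_S^2)$. By Cauchy–Schwarz, every Borel set $U$ satisfies

$$
\mathbb P(\xi\in U)\ge\mathbb P(\xi+f\in U)^2\,e^{-\|f\|_S^2}. \tag{4}
$$

## B From Noise to Actions to Trajectories

**Proof of Lemma 3.1.** Both trajectories are Lipschitz in time with constant $V=L(1+\sqrt{d_a})$. Let $I_t=\int_0^t(a-u)$. Then

$$
s^a_t-s^u_t=\int_0^t\big[g(s^a)-g(s^u)+(h(s^a)-h(s^u))a\big]\,dr+\int_0^th(s^u_r)\,dI_r .
$$

The map $r\mapsto h(s^u_r)$ is bounded by $L$ and is $LV$-Lipschitz. Integration by parts therefore bounds the last term by $L(1+V)\Delta(a,u)$. The first integrand has norm at most $V|s^a-s^u|$, so Grönwall's inequality gives the upper bound.

For the lower bound, let $h^\dagger=(h^\top h)^{-1}h^\top$. Since $h^\top h\succeq L^{-2}\mathrm{Id}$, this function is bounded and Lipschitz, with constants depending only on $L$. We have $a=h^\dagger(s^a)(\dot s^a-g(s^a))$ almost everywhere, and likewise for $u$. Hence

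$$
I_t=\int_0^th^\dagger(s^u)\,d(s^a-s^u)+\int_0^t\big[h^\dagger(s^a)-h^\dagger(s^u)\big]\dot s^a\,dr-\int_0^t\big[(h^\dagger g)(s^a)-(h^\dagger g)(s^u)\big]\,dr .
$$

After integrating the first term by parts, each term is at most $C\sup_r|s^a_r-s^u_r|$ in norm. ∎

Write $a(x)$ for the control produced by (3) when the noise takes the value $x$.

**Lemma B.1.** *There is a constant $C_2\ge1$ with $\|a(x)-a(x')\|\le C_2\|x-x'\|$ for all $x,x'$.*

**Proof.** Let $a,a'$ be the two controls, $s,s'$ their trajectories, and $\delta(t)=\sup_{r\le t}|s_r-s'_r|$. By (3),

$$
|a(t)-a'(t)|\le L\delta(t)+\sigma|x(t)-x'(t)|.
$$

The dynamics give $\delta(t)\le\int_0^t(V\delta+L|a-a'|)\,dr$. Grönwall's inequality yields $\delta(1)\le C\|x-x'\|$, and substituting this into the display proves the claim. ∎

## C Steering with Gaussian Noise

**Lemma C.1.** *Let $\xi$ have a regular spectrum $S$. Let $a_j=\varphi(m_j+\sigma\xi_j)$, where $m_j$ is a measurable function of $\xi_0,\dots,\xi_{j-1}$ with $|m_j|\le L$. For every integer $1\le n\le H$ and every measurable $u$ with values in $[-\frac12,\frac12]^{d_a}$,*

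$$
\mathbb P\big(\Delta(a,u)\le6\sqrt{d_a}/n\big)\ge e^{-C/S(n)}.
$$

**Proof.** Let $U$ be the set of noise values for which the event holds. Partition the ticks into $n$ consecutive blocks, each with between $H/(2n)$ and $2H/n$ ticks.

*Bumps.* Fix a $C^2$ function $b:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals 1 on $[\frac1{64},\frac{63}{64}]$. If block $i$ starts at tick $j_i$ and has $\ell_i$ ticks, put

$$
b_i(j)=b\big((j-j_i+\tfrac12)/\ell_i\big).
$$

This sequence vanishes outside block $i$. At each end of the block, the number of ticks with $b_i(j)<1$ is zero if $\ell_i\le32$, and is at most $\ell_i/64+\frac12\le\ell_i/32$ otherwise. So $b_i=1$ on at least $15/16$ of the block.

Choose a constant $M$ such that $\varphi(v)\ge\frac34$ and $\varphi(-v)\le-\frac34$ whenever $v\ge\sigma(M-32)-L$. For a sign pattern $w=(w_1,\dots,w_n)$ with $w_i\in\{\pm1\}^{d_a}$, put

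$$
f^w=M\sum_iw_ib_i .
$$

The sequence $f^w$ is bounded by $C$. Its cyclic second differences are bounded by $C(n/H)^2$, because each involves at most three bumps. The second difference multiplies the $k$-th Fourier coefficient by a factor of modulus $4\sin^2(\pi k/H)\ge16k^2/H^2$. Parseval's identity therefore gives

$$
\sum_{k\in\mathcal K}\big(1+(k/n)^4\big)|\hat f^w(k)|^2\le C.
$$

By monotonicity and (2), $1/S(|k|)\le16(1+(k/n)^4)/S(n)$. Hence

$$
\|f^w\|_S^2\le C/S(n). \tag{5}
$$

*A moderate event.* Let $G$ be the set of $x$ such that, in every block and every coordinate, the average absolute value of $x$ is at most 2. Each of these $nd_a$ conditions defines a closed symmetric convex set, which has probability at least $\frac12$ by Markov's inequality. The correlation inequality gives $\mathbb P(\xi\in G)\ge2^{-nd_a}$.

*Choosing the signs.* We claim that for every $x\in G$ there is a pattern $w$ with $x+f^w\in U$.

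Run the system with noise $x+f^w$, and consider one coordinate in block $i$. On at least $7/8$ of the ticks we have both $|x_j|\le32$ and $b_i(j)=1$. On those ticks $w_ia_j\ge\frac34$, whatever the value of $m_j$. The block average of $w_ia$ is therefore at least $\frac78\cdot\frac34-\frac18>\frac12$.

Since $|u|\le\frac12$ in this coordinate, the increment of $I_t=\int_0^t(a-u)$ over the block has the sign of $w_i$. Within the block, $I$ moves by at most $\frac32\cdot\frac2n=\frac3n$.

The actions before block $i$ do not depend on $w_i,\dots,w_n$. We may thus choose the signs in order, giving each coordinate of $w_i$ the sign opposite to that coordinate of $I$ at the start of block $i$, with ties broken arbitrarily. By induction, every coordinate of $I$ has modulus at most $3/n$ at block boundaries and at most $6/n$ at all times. This proves the claim.

*Conclusion.* There are $2^{nd_a}$ patterns. By the claim and a union bound, some fixed $w$ has $\mathbb P(\xi+f^w\in U)\ge4^{-nd_a}$. Inequalities (4) and (5) give

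$$
\mathbb P(\xi\in U)\ge16^{-nd_a}e^{-C/S(n)}.
$$

Finally, $n\le2/S(n)$ by (2). ∎

## D Counting the Tasks a Noise Can Reach

For a Gaussian noise with eigenvalues $\lambda_k$ and for $\tau>0$, define

$$
D(\tau)=\sum_{k:\lambda_k>\tau}\Big(1+\log\frac{\lambda_k}\tau\Big).
$$

Set $c_1=1/(1024C_2^2)$ and $c_2=c_1/3$.

**Lemma D.1.** *Let $\varepsilon$ be admissible and $n=\lfloor c_0/\varepsilon\rfloor$.*

1. *Every noise satisfies $\sum_yp_\xi(\mathcal G_y)\le1$.*
2. *If $\xi$ is Gaussian and $D(\tau)\le c_1n$, then $p_\xi(\mathcal G_y)\le e^{-c_2/\tau}$ for all but a fraction $e^{-n/16}$ of $y\in\{\pm1\}^n$.*

**Proof.** Let $F_i(x)$ be the average of the first coordinate of $a(x)$ over $[(i-1)/n,i/n)$. Equip $\mathbb R^n$ with the norm $|v|_n^2=n^{-1}\sum_iv_i^2$. By Jensen's inequality and Lemma B.1, the map $F=(F_1,\dots,F_n)$ is $C_2$-Lipschitz.

If the trajectory lies in $\mathcal G_y$, Lemma 3.1 gives

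$$
|F_i(\xi)-y_i/2|\le2nC_1\varepsilon\le\tfrac1{16}\qquad\text{for all }i. \tag{6}
$$

These events are disjoint for distinct $y$, which proves part 1.

By part 1, all but a fraction $2^{-n/2}\le e^{-n/16}$ of the tasks have $p_\xi(\mathcal G_y)\le2^{-n/2}\le e^{-n/3}$. This proves part 2 when $\tau>c_1/n$. Assume from now on that $\tau\le c_1/n$.

Let $K$ be the number of eigenvalues above $\tau$, so that $K\le c_1n\le1/\tau$. In (1), write $\xi=\mu+\xi'+\xi''$, where $\xi'$ collects the first $K$ terms of the sum. Define $\bar F(x')=\mathbb E\,F(\mu+x'+\xi'')$. This map is also $C_2$-Lipschitz.

*Small eigenvalues.* Given $\xi'$, the vector $F(\xi)$ is a $C_2\sqrt\tau$-Lipschitz function of $(Z_k)_{k>K}$. Its Jacobian has rank at most $n$, so its squared Hilbert–Schmidt norm is at most $nC_2^2\tau$. The Poincaré inequality, applied to each coordinate, gives

$$
\mathbb E\big[\,|F(\xi)-\bar F(\xi')|_n^2\ \big|\ \xi'\big]\le nC_2^2\tau\le\tfrac1{256}.
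$$

Concentration then yields

$$
\mathbb P\big(|F(\xi)-\bar F(\xi')|_n>\tfrac18\big)\le\exp\Big(-\frac1{512C_2^2\tau}\Big)=e^{-2c_1/\tau}. \tag{7}
$$

*Large eigenvalues.* Let $\mathcal O$ be the ellipsoid in the span of $e_1,\dots,e_K$ with semi-axes $2\sqrt{\lambda_k/\tau}$. The vector $(Z_1,\dots,Z_K)$ has expected norm at most $\sqrt K\le\tau^{-1/2}$. By concentration,

$$
\mathbb P(\xi'\notin\mathcal O)\le e^{-1/(2\tau)}. \tag{8}
$$

Let $r=1/(16C_2)$, and let $\mathcal N$ be a maximal $r$-separated subset of $\mathcal O$. All semi-axes are at least 2, so the disjoint open balls of radius $r/2$ around the points of $\mathcal N$ lie in $\frac32\mathcal O$. Comparing volumes,

$$
|\mathcal N|\le\prod_{k\le K}96C_2\sqrt{\lambda_k/\tau}\le(96C_2)^{D(\tau)}\le e^{n/16}.
$$

If $K=0$, then $\mathcal N=\{0\}$ and the same bound holds.

*Exceptional tasks.* Call $y$ exceptional if $|y/2-\bar F(x')|_n\le\frac14$ for some $x'\in\mathcal N$. Such a $y$ differs from the sign vector of $\bar F(x')$ in at most $n/4$ coordinates. By Hoeffding's inequality, each $x'$ accounts for a fraction at most $e^{-n/8}$ of all $y$. The exceptional fraction is therefore at most $e^{-n/16}$.

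Suppose that the trajectory lies in $\mathcal G_y$ and that neither of the events in (7) and (8) occurs. Choose $x'\in\mathcal N$ within distance $r$ of $\xi'$. By (6),

$$
|y/2-\bar F(x')|_n\le\tfrac1{16}+\tfrac18+\tfrac1{16}=\tfrac14,
$$

so $y$ is exceptional. Every other $y$ thus has $p_\xi(\mathcal G_y)\le2e^{-2c_1/\tau}\le e^{-c_1/\tau}$, where the last step uses $c_1/\tau\ge n\ge1$. ∎

## E The Driven Oscillator

**Proof of Proposition 6.1.** The final state is $z_1=\int_0^1e^{-2\pi i\omega t}a(t)\,dt$.

For the lower bound on $p$, the control $u(t)=\frac12\cos(2\pi\omega t)$ gives $z_1=\frac14$. Integration by parts shows that any control $a$ gives $|z_1-\frac14|\le(1+2\pi\omega)\Delta(a,u)$. This is at most $\frac18$ when $\Delta(a,u)\le6/(400\omega)$. Apply Lemma C.1 with $n=400\omega$, and then (2).

For the upper bound, let $K=\lfloor\omega/16\rfloor$. Split $\xi=\xi'+\xi''$ into its independent parts with frequencies $|k|\le K$ and $|k|>K$. The law of $\xi''_j$ does not depend on $j$. Hence $\mathbb E[a_j\mid\xi']=\bar\varphi(\xi'_j)$ for a single nondecreasing function $\bar\varphi$ with values in $[-1,1]$.

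The sequence $\xi'$ samples a real trigonometric polynomial of degree at most $K$. Such a polynomial is either constant or has at most $2K$ monotone arcs on the circle. The step function $\mathbb E[a\mid\xi']$ therefore has total variation at most $4K$ around the circle, and

$$
\big|\mathbb E[z_1\mid\xi']\big|\le\frac{4K}{2\pi\omega}<\frac1{16}.
$$

A reward thus requires the real or imaginary part of $z_1$ to deviate from its conditional mean by at least $1/23$. Each part is a $\sigma\sqrt{S(K+1)}$-Lipschitz function of the standard normal variables that generate $\xi''$. Concentration gives $p\le4e^{-c/S(K+1)}$, and $S(K+1)\le CS(\omega)$ by (2). ∎

## F Main Result: Assembling the Pieces

### F.1 Proof of Theorem 5.1

*Upper bound.* Apply Lemma C.1 with $\lceil C_0/\varepsilon\rceil\le H$ blocks, and with $u$ the control that witnesses the margin. By Lemma 3.1, the resulting event implies a reward. By (2), every task of margin $\varepsilon$ has $\log(1/p_S)\le C/S(1/\varepsilon)$.

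*Lower bound.* For an integer $0\le K\le H/2$, regularity and the inequality $(1+K)^K\le e^KK!$ give

$$
D(S(K))\le2d_a\sum_{l=1}^K\Big(1+4\log\frac{1+K}l\Big)\le10d_aK.
$$

Take $K=\lfloor c_1n/(10d_a)\rfloor$ and $\tau=S(K)$ in Lemma D.1. By (2), $\tau\le CS(1/\varepsilon)$. So $\log(1/p_S(\mathcal G_y))\ge c/S(1/\varepsilon)$ outside a fraction $e^{-n/16}<1$ of the tasks.

*The best tuned noise.* Part 1 of Lemma D.1 gives $\mathcal E^*(\varepsilon)\ge n\log2\ge c/\varepsilon$. For $\theta\ge1$, the spectrum $S^\theta(k)\propto(\theta+k)^{-2}$ is regular. Its normalizing sum is at most $3/\theta$, so $S^\theta(\theta)\ge1/(12\theta)$. Taking $\theta=1/\varepsilon$ in the upper bound gives $\mathcal E^*(\varepsilon)\le C/\varepsilon$. ∎

The same spectra give the mixture mentioned in Section 8. Draw $\theta=2^i$ with probability $2^{-i}$ for $i\ge1$, and use the noise with spectrum $S^\theta$. With probability at least $\varepsilon/2$ we have $1/\varepsilon\le\theta<2/\varepsilon$. The cost is therefore at most $\log(2/\varepsilon)+C/\varepsilon$ at every admissible margin.

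### F.2 Proof of Theorem 5.2

By Theorem 5.1, $R(\xi)\asymp\sup_\varepsilon\varepsilon\,\mathcal E_\xi(\varepsilon)$.

**Regular spectra.** Every number $1+k$ with $0\le k\le H/2$ is within a constant factor of an admissible $1/\varepsilon$, and conversely. Since $S_1(k)\asymp1/((1+k)\log H)$, Theorem 5.1 and (2) give

$$
R(S)\asymp\max_k\frac1{(1+k)S(k)}\asymp\frac{\log H}{\alpha(S)}.
$$

This proves the first claims of parts 1 and 3. For $S=S_\beta$ with $\beta<1$, the maximum is of order $N_\beta\asymp H^{1-\beta}$. For $\beta>1$ it is of order $N_\beta H^{\beta-1}\asymp H^{\beta-1}$. These constants depend on $\beta$, and this proves the first claim of part 2.

**Arbitrary Gaussian noise.** Suppose that $\xi$ has unit power and that $\varepsilon\,\mathcal E_\xi(\varepsilon)\le Q<\infty$ for all admissible $\varepsilon$. Let $\mathcal P$ be the set of powers of two $n$ for which $c_0/n$ is admissible. It contains all but $C$ of the powers of two up to $H$.

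Put $\tau_n=c_0c_2/(2Qn)$. Then

$$
D(\tau_n)>c_1n\qquad\text{for all }n\in\mathcal P, \tag{9}
$$

since otherwise Lemma D.1 would give $\mathcal E_\xi(c_0/n)\ge2Qn/c_0$.

For $M\ge1$, let $D_M(\tau)$ be the part of the sum $D(\tau)$ over $\lambda_k>M\tau$. Write $x_k=\lambda_k/\tau_1$, so that $\lambda_k/\tau_n=nx_k$ and $\sum_kx_k\le CQ$. The function $(1+\log v)/v$ decreases on $[1,\infty)$. Summing over $n$ for each fixed $k$ therefore gives

$$
\sum_{n\in\mathcal P}\frac{D_M(\tau_n)}n\le\sum_kx_k\sum_{i\ge0}\frac{1+\log(2^iM)}{2^iM}\le CQ\,\frac{1+\log M}M. \tag{10}
$$

Taking $M=1$ and using (9), we get $c_1|\mathcal P|\le CQ$. Hence $Q\ge c\log H$, which completes part 1.

Now suppose that $R(\xi)\le A\log H$, so that we may take $Q=CA\log H$. By (10) and Markov's inequality, there is $M=M(A,\eta)$ such that $D_M(\tau_n)\le c_1n/2$ for all but $\frac\eta3\log H$ values $n\in\mathcal P$.

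For each remaining $n$, (9) shows that at least $c_1n/(2+2\log M)$ eigenvalues exceed $\tau_n$. Let $\delta\le c_1/(2+2\log M)$ be a fixed negative power of two. Whenever $k=\delta n\ge1$, we obtain

$$
\lambda_k>\tau_n\ge\frac{c\,\delta}{A\,k\log H}.
$$

In the other direction, the sum of $k\lambda_k$ over powers of two is at most $2\sum_k\lambda_k\le2d_a$. So $k\lambda_k\le6d_a/(\eta\log H)$ with at most $\frac\eta3\log H$ exceptions. In total there are at most $\frac{2\eta}3\log H+C+\log_2(1/\delta)$ exceptions, which completes part 3 for large $H$.

**OU noise.** Let $\Sigma=(\rho^{|i-j|})_{i,j}$ and $\theta=(1-\rho)H$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma/H$. The noise has these eigenvalues, each repeated $d_a$ times.

The row sums of $\Sigma$ give $\nu_1\le2/\theta$, so $D(2/\theta)=0$. Lemma D.1 at $\varepsilon=c_0$ yields $R(\xi)\ge c\theta$. This settles the case $\theta\ge\sqrt H$.

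If $\theta<\sqrt H$, then $\rho\ge\frac12$. The inverse of $\Sigma$ is tridiagonal, with

$$
(1-\rho^2)\,x^\top\Sigma^{-1}x=\rho\sum_{j=0}^{H-2}(x_{j+1}-x_j)^2+(1-\rho)^2\sum_{j=0}^{H-1}x_j^2+\rho(1-\rho)(x_0^2+x_{H-1}^2).
$$

The first sum is the quadratic form of the path Laplacian, whose eigenvalues are $4\sin^2(\pi k/(2H))\ge4k^2/H^2$ for $0\le k<H$. Hence $\nu_{k+1}\le\theta/k^2$ for $k\ge1$. Together with $\nu_1\le1$, this gives $\nu_k\le4\sqrt H/k^2$ for all $k$.

For an integer $K\ge1$ and $\tau=4\sqrt H/K^2$, it follows that

$$
D(\tau)\le d_a\sum_{k<K}\big(1+2\log(K/k)\big)\le3d_aK.
$$

Take $\varepsilon=C_0/H$ and $K=\lfloor c_1n/(3d_a)\rfloor\asymp H$. Lemma D.1 gives $\mathcal E_\xi(\varepsilon)\ge cH^{3/2}$, so $R(\xi)\ge c\sqrt H$. This completes part 2.

**The color oracle.** Let $\omega=\lfloor1/\varepsilon\rfloor$, which lies in $[H^\gamma/2,H^{1-\gamma}]$. We have

$$
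\frac1{S_\beta(\omega)}\ge\sum_{1\le k\le H/2}(\omega/k)^\beta.
$$

If $\beta\ge1$, each term with $k\le\omega$ is at least $\omega/k$. If $\beta\le1$, each term with $k\ge\omega$ is at least $\omega/k$. In both cases, for large $H$,

$$
\frac1{S_\beta(\omega)}\ge\omega\,(\gamma\log H-\log2)\ge\frac{c\gamma\log H}\varepsilon .
$$

Apply Theorem 5.1 to the $2H+1$ colors $\beta'\in\{0,1/H,\dots,2\}$. Outside a fraction $(2H+1)e^{-n/16}$ of the tracking tasks, all of these colors satisfy

$$
p_{S_{\beta'}}(\mathcal G_y)\le\exp\big(-c\gamma\,\varepsilon^{-1}\log H\big).
$$

Any $\beta\in[0,2]$ is within $1/H$ of such a $\beta'$. The two noises have the same eigenvectors, and the ratios $r_k$ of corresponding eigenvalues satisfy $|\log r_k|\le(\log H)/H$. The likelihood ratio of color $\beta$ to color $\beta'$ has second moment

$$
\prod_{k=1}^{Hd_a}\big(1-(1-r_k)^2\big)^{-1/2}\le4
$$

for large $H$. By Cauchy–Schwarz, $p_{S_\beta}(\mathcal G_y)\le2\,p_{S_{\beta'}}(\mathcal G_y)^{1/2}$.

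On all the remaining tasks, therefore, $\inf_\beta\log(1/p_{S_\beta}(\mathcal G_y))\ge c\gamma\,\varepsilon^{-1}\log H$. Theorem 5.1 gives $\log(1/p_{S_1}(\mathcal G_y))\le C\varepsilon^{-1}\log H$ for every $y$. This proves part 4. ∎
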